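# A Pigeonhole Proof that Skewing Reveals a Relevant Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean function is *correlation immune* when no single bit of a uniformly random input carries information about the output. Hellerstein, Rosell, Bach, Ray and Page proved that, for a non-constant function, skewing the input distribution by a random amount toward any fixed assignment almost surely makes some bit informative. Earlier proofs compare weight enumerators or differentiate using Russo's formula. This note replaces those steps with one application of the pigeonhole principle. The argument also gives an explicit interval of skews that work for all functions with $r$ relevant variables.

## 1. Introduction

Call $f:\{0,1\}^n\to\{0,1\}$ *correlation immune* if, for uniformly random $x$, the value $f(x)$ is independent of each individual $x_i$. The parity of two or more bits is the standard example. A greedy decision tree learner scores each variable by its *gain*, a measure of dependence on the output. On a correlation immune function, all of these scores are zero.

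*Skewing* (Page and Ray, 2003) reweights the data so that each variable takes a preferred value with probability $p$. Its main theoretical justification is Theorem 8.1 of Hellerstein et al. (2008). That theorem says that, given the full truth table of a non-constant function and any preferred values, a random $p$ gives some variable non-zero gain with probability 1.

The proof below rests on one observation. The output can move away from its value at a fixed corner of the cube only if one of the $r$ relevant bits moves. Given that the output has moved, some particular bit has therefore moved with probability at least $1/r$. If bits move with probability less than $1/r$, that bit is not independent of the output.

## 2. Summary of results

Lemma 1 makes this observation precise. Theorem 6.1 deduces the theorem of Hellerstein et al., including their bound of $r-1$ exceptional values of $p$. Those two short proofs are the entire argument, and they use no cited result.

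Section 3 compares the argument with earlier proofs, and Section 4 gives definitions. Sections 5 and 6 contain the lemma and the theorem. Section 7, which the main proof does not need, recovers the sampling guarantees of Hellerstein et al. with fewer distributions.

## 3. Related Work

The theorem first appeared in Rosell et al. (2005), and a journal version is Hellerstein et al. (2009). My comparison and numbering follow the 2008 report. Its proof has three stages:

1. A minimal-weight argument and an induction find a variable whose two restrictions have different numbers of positive examples at some Hamming weight (Lemma 6).
2. This property is transferred to arbitrary preferred values (Lemma 7).
3. The counts are converted into a polynomial in $p$, which is shown to be non-zero by isolating an extreme term (Lemma 8).

The first stage can be shortened by starting from a lightest input at which $f$ differs from $f(0,\ldots,0)$. One must still introduce the counts and pass from them to a non-zero polynomial.

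The simplest earlier proof I know is that of Arpe and Mossel (2008, Theorem 1 with $s=1$). They show that the $p$-biased mean of $f$ is a non-constant polynomial in $p$. A form of Russo's (1981) formula then identifies its derivative with a multiple of the sum of the first-order biased Fourier coefficients. Away from the roots of the derivative, one of these coefficients is non-zero. Their method also handles higher-order coefficients, which are not considered here.

Both proofs end by counting the roots of a polynomial, and I take that step from them. Both also make use of a corner of the cube. The simplification lies in showing that the polynomial is non-zero. Here that is seen directly at a single value of $p$, with no derivative formula, Fourier expansion, weight counts or induction. I have not found this argument in the literature.

Mossel et al. (2003) proved a related statement in which each variable has its own random bias. Cornacchia et al. (2025) give a recent quantitative version. Such statements do not imply the theorem, because for $n\ge2$ the skewed distributions have measure zero among product distributions.

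## 4. Preliminaries

### 4.1 Notation and terminology

A variable is *relevant* to $f$ if flipping it changes the value of $f$ on some input. The relevant variables determine the value of $f$.

Fix an *orientation* $\sigma\in\{0,1\}^n$, and let $\bar\sigma$ be its bitwise complement. Under the *skewed distribution* with *weighting factor* $p$, the events
$$A_i=\{x: x_i=\sigma_i\}$$
are independent and each has probability $p$. Write $\Pr_p$ for this distribution. An assignment that agrees with $\sigma$ in $k$ places has probability $p^k(1-p)^{n-k}$. So the probability of any non-empty event is a polynomial in $p$ that is positive on $(0,1)$.

### 4.2 Gain

Let $H(t)=2t(1-t)$ and $0<p<1$. The *Gini gain* of $x_i$ is
$$H\big(\Pr\nolimits_p[f=1]\big)-\sum_{b\in\{0,1\}}\Pr\nolimits_p[x_i=b]\;H\big(\Pr\nolimits_p[f=1\mid x_i=b]\big).$$
Variable $x_i$ *has gain for* $(f,\sigma,p)$ if this number is non-zero. Since $H$ is strictly concave, that happens exactly when the two conditional probabilities differ, that is, when $x_i$ and $f(x)$ are dependent. In particular, an irrelevant variable never has gain.

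## 5. A property of non-constant Boolean functions

Let $f$ be non-constant, so that the event
$$B=\{x: f(x)\neq f(\bar\sigma)\}$$
is non-empty. Since $x_i$ and $f$ are both two-valued, $x_i$ has gain exactly when $A_i$ and $B$ are dependent.

**Lemma 1** *If $f$ has $r\ge1$ relevant variables and $0<p<1/r$, then some relevant variable has gain for $(f,\sigma,p)$.*

**Proof.** Every $x\in B$ differs from $\bar\sigma$ in a relevant variable, so the $r$ events $A_i$ with $x_i$ relevant cover $B$. One of them therefore satisfies
$$\Pr\nolimits_p[A_i\mid B]\;\ge\;1/r\;>\;p\;=\;\Pr\nolimits_p[A_i].\qquad\square$$

The pairs $(\sigma,p)$ and $(\bar\sigma,1-p)$ define the same distribution, so the conclusion also holds for $1-1/r<p<1$.

## 6. Skewing in an idealized setting

### 6.1 A motivating example

Let $r\ge2$ and $\sigma=(1,\ldots,1)$, and let $f(x)=1$ iff exactly one of $x_1,\ldots,x_r$ is 1. By symmetry, $\Pr_p[A_i\mid B]=1/r$ for every $i\le r$ and every $p\in(0,1)$. Thus no variable has gain at $p=1/r$, which shows that the threshold in Lemma 1 is sharp. Every other value of $p$ gives gain. The next theorem shows that failures are always isolated in this way.

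### 6.2 Analysis of skewing

**Theorem 6.1** (Hellerstein et al., 2008, Theorem 8.1) *Let $f$ be a non-constant Boolean function and $\sigma$ any orientation. If $p$ is uniform on $(0,1)$, then with probability 1 some variable has gain for $(f,\sigma,p)$. In fact, if $f$ has $r$ relevant variables, one fixed relevant variable has gain for all but at most $r-1$ values of $p\in(0,1)$.*

**Proof.** Let $x_i$ be the variable that Lemma 1 supplies at $p=1/(r+1)$. For $p\in(0,1)$, this variable has gain exactly when the polynomial
$$c_i(p)=\Pr\nolimits_p[A_i\cap B]-p\,\Pr\nolimits_p[B]$$
is non-zero at $p$. It is non-zero at $1/(r+1)$, so it has finitely many roots, and a random $p$ avoids them with probability 1.

For the count, $A_i$ and $B$ involve only the $r$ relevant variables, so $c_i$ has degree at most $r+1$. Two of its roots are $0$ and $1$, where $A_i$ has probability 0 or 1. At most $r-1$ roots remain for $(0,1)$. $\square$

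The structural Lemma 6 of the report now follows as a corollary. Take $\sigma=(1,\ldots,1)$ and the variable $x_i$ above. Let $W_{k,b}$ count the positive examples that have $x_i=b$ and exactly $k$ ones elsewhere. Then
$$\Pr\nolimits_p[f=1\mid x_i=b]=\sum_k W_{k,b}\,p^k(1-p)^{n-1-k}.$$
Since $x_i$ has gain for some $p$, we must have $W_{k,0}\ne W_{k,1}$ for some $k$.

## 7. Exploiting product distributions

Now let $\sigma=(1,\ldots,1)$, and suppose a learner can request independent examples $(x,f(x))$ from $\Pr_p$ for values of $p$ that it chooses. Hellerstein et al. (2008, Section 9) give two algorithms for finding a relevant variable in this setting. The first uses $r$ distributions and $O((r+1)^{2r}\ln(2nr/\delta))$ examples. The second reduces the dependence on $r$ to $2^{O(r)}$, but uses exponentially many distributions.

The algorithm below is essentially their first one, and the use of integer coefficients in its analysis is also theirs.

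**Theorem 7.1** *Let $f$ be non-constant with at most $r$ relevant variables, where $r$ is known, and let $0<\delta<1$. With probability at least $1-\delta$, a non-empty set of relevant variables can be found from either of the following samples, in time polynomial in $n$ and the sample size:*

*(a) $O((r+1)^{2r}\ln(2n/\delta))$ examples, all drawn with $p=1/(r+1)$;*

*(b) $O(r^3e^{4r}\ln(2nr/\delta))$ examples, drawn with the $r$ values $p=j/(r+1)$, $1\le j\le r$.*

**Proof.** Put $N=r+1$, and let $P$ be the set of values of $p$ used. By Lemma 1, $c_i(1/N)\neq0$ for some relevant $x_i$. The polynomial $c_i$ has integer coefficients, has degree at most $r+1$, and vanishes at 0 and 1. Hence $c_i(p)=p(1-p)h(p)$, where $h$ is a non-zero integer polynomial of degree $d\le r-1$. Also, $p(1-p)\ge1/(2N)$ for $p\in P$.

We first find $\gamma>0$ such that $|c_i(p)|\ge\gamma$ for some $p\in P$. In case (a), $N^{r-1}h(1/N)$ is a non-zero integer, so $\gamma=1/(2N^r)$ works.

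In case (b), let $a$ be the leading coefficient of $h$. The $d$th finite difference of $h$ with step $1/N$ is
$$\sum_{j=0}^d(-1)^{d-j}\binom dj\,h\!\left(\frac{j+1}{N}\right)=\frac{a\,d!}{N^d}.$$
The binomial coefficients sum to $2^d$, and $|a|\ge1$. So some $p\in P$ has $|h(p)|\ge d!/(2N)^d$. This is at least $e^{-2N}$, because $(2N)^d/d!$ is one term of the series for $e^{2N}$. Thus $\gamma=e^{-2N}/(2N)$ works.

For each $p\in P$, draw $m=\lceil2\gamma^{-2}\ln(2n|P|/\delta)\rceil$ examples, and average $(x_\ell-p)f(x)$ over them for each $\ell$. Output every $x_\ell$ for which some average has absolute value at least $\gamma/2$.

The averaged quantity lies in $[-p,1-p]$. Its expectation is $\pm c_\ell(p)$, because $f$ is the indicator of $B$ or of its complement. Hoeffding's (1963) inequality states that the mean of $m$ independent variables, each confined to an interval of length 1, deviates from its expectation by $\epsilon$ or more with probability at most $2e^{-2m\epsilon^2}$. By a union bound, with probability at least $1-\delta$, all $n|P|$ averages have error less than $\gamma/2$. In that event $x_i$ is output. No irrelevant $x_\ell$ is output, since for such a variable $c_\ell\equiv0$. The total sample size $m|P|$ is as claimed. $\square$

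For $r=O(\log n)$, part (b) runs in polynomial time with $O(\log n)$ biased distributions. An algorithm with these properties is requested in Section 11 of the report.

## 8. Conclusions and Open Questions

With the full truth table, skewing succeeds for two elementary reasons. A strong enough skew must create gain, by the pigeonhole principle, and a polynomial that is non-zero at one point is non-zero almost everywhere.

Theorem 7.1 achieves a $2^{O(r\log r)}$ dependence on $r$ with one distribution, and a $2^{O(r)}$ dependence with $r$ distributions. This note does not settle whether one biased distribution, chosen without knowledge of $f$, suffices to find a relevant variable in time $2^{O(r)}\mathrm{poly}(n)$.
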